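\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{A $3.63$-approximation for the individually fair\\ $k$-center with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the individually fair $k$-center with outliers (IF$k$CO). An instance consists of $n$ vertices in a metric space and integers $k$ and $q$. The radius of a vertex is the distance to its $\lceil (n-q)/k\rceil$-th nearest neighbor. One opens at most $k$ centers and discards at most $q$ vertices, and minimizes the largest ratio of service distance to radius among the remaining vertices. Han, Xu, Xu and Yang introduced the problem and gave a $4$-approximation. Our main result is a deterministic polynomial-time $3.63$-approximation that respects both budgets, in every metric space. With one additional center we obtain the factor $3$. We also prove that every factor below $3$ is NP-hard to achieve, even with any constant number of additional centers. The same method gives a polynomial-time $(1+2\sqrt2)$-approximation for the priority $k$-supplier with outliers, for which the previous factor was $1+3\sqrt3$.

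\medskip\noindent
\textbf{Keywords:} $k$-center $\cdot$ Individual fairness $\cdot$ Outliers $\cdot$ Primal-dual algorithm $\cdot$ Hardness of approximation
\end{abstract}

\section{Introduction}

The $k$-center is one of the best understood clustering problems. Its optimal approximation factor is $2$ unless $\mathrm P=\mathrm{NP}$ \cite{g,hs}. When some vertices may be discarded as outliers, Charikar et al.\ \cite{ckmn} obtain the factor $3$, and Chakrabarty et al.\ \cite{cgk} recover the factor $2$.

Individual fairness, due to Jung et al.\ \cite{jkl}, measures the service distance of each vertex against the population density around it. Once the radii are computed, the problem becomes a case of the priority $k$-center, in which every vertex has its own radius. Without outliers, the priority $k$-center has a $2$-approximation by Plesn\'ik \cite{p}. With outliers the known factors are much larger. Bajpai et al.\ \cite{bccn} give a $9$-approximation, and Chekuri and Song \cite{cs} improve it to $1+3\sqrt3\approx6.196$. Both results extend to the supplier version, where the centers come from a separate set of facilities.

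Han et al.\ \cite{hxxy} introduce the individually fair $k$-center with outliers (IF$k$CO), in which the radius of a vertex is the distance to its $\lceil(n-q)/k\rceil$-th nearest neighbor. They find a solution of fairness ratio at most $2$ and show that no solution has ratio below $1/2$. This gives a $4$-approximation, which to our knowledge is the best published guarantee. Later work on individual fairness with outliers \cite{mdd1,mdd2} concerns sum objectives such as $k$-means.

To go below $4$, we compare our solution with the actual optimum instead of a universal lower bound. We make the following contributions.
\begin{itemize}
\item Contribution 1: A basic algorithm achieves the factor $3$ with at most $k+1$ centers and at most $q$ outliers (Theorem \ref{t:basic}).
\item Contribution 2: A refined algorithm removes the additional center and is a $3.63$-approximation for the IF$k$CO (Theorem \ref{t:main}). This is our main result.
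\item Contribution 3: For arbitrary radii, the refined algorithm yields the factor $1+2\sqrt2<3.83$ for the priority $k$-supplier with outliers (Theorem \ref{t:supplier}).
\item Contribution 4: No factor below $3$ is possible for the IF$k$CO unless $\mathrm P=\mathrm{NP}$, even with a constant number of additional centers (Theorem \ref{t:hard}). Hence the factor in Contribution 1 is optimal.
\end{itemize}
All three algorithms are deterministic and run in polynomial time.

Several of our tools come from earlier work. Pricing the centers and bisecting on the price follows Jain and Vazirani \cite{jv}. Capped dual variables are used for outliers in \cite{ckmn}, and processing the vertices by increasing radius goes back to \cite{p}. Moving between two independent families while losing at most one member per step is an idea of Ahmadian et al.\ \cite{answ}. In our setting this movement needs a temporary extra center. The new ingredient is a way to dispose of that center, based on what we call secure vertices.

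Section 2 describes the problem and a first attempt with a fixed price. Section 3 contains the algorithms, Section 4 proves the lower bound, and Section 5 discusses what remains open.

\section{Preliminaries}

We first fix the notation and recall the results of \cite{hxxy} that we need. We then examine a natural procedure that does not control the number of centers.

\subsection{Problem descriptions}

An IF$k$CO instance consists of a set $V$ of $n$ vertices, rational distances $d_{ij}$, and integers $1\le k\le n$ and $0\le q<n$. As in \cite{hxxy}, the distances are non-negative and symmetric, satisfy $d_{ii}=0$ and the triangle inequality, and may vanish between distinct vertices. Put $p=n-q$. The \emph{radius} $r_i$, written $NR_q(i)$ in \cite{hxxy}, is the distance from $i$ to its $\lceil p/k\rceil$-th nearest neighbor, counting $i$ itself. We assume $r_i>0$, so that all ratios are defined.

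For a nonempty center set $S\subseteq V$, let $d(i,S)=\min_{s\in S}d_{is}$. Given $S$, it is best to discard the $q$ vertices with the largest ratios $d(i,S)/r_i$ and to assign every other vertex to its nearest center. The resulting \emph{fairness ratio} $\val(S)$ is the $p$-th smallest of these ratios. We therefore identify a solution with its center set, and write
$$\OPT=\min_{|S|\le k}\val(S).$$
Note that $\OPT$ belongs to the set $\mathcal A=\{d_{ij}/r_j: i,j\in V\}$, which has at most $n^2$ elements.

\begin{lem}[Han et al.\ {\cite[Section 3.1]{hxxy}}]\label{l:han}
Every instance has $\OPT\ge1/2$. A set $S_0$ with $|S_0|\le k$ and $\val(S_0)\le2$ can be found in polynomial time.
\end{lem}

Our algorithms work with a guess $\alpha$ of the optimum, which is \emph{valid} if $\alpha\ge\OPT$. Put $\rho_i=\alpha r_i$, and number the vertices $1,\dots,n$ so that $\rho_1\le\dots\le\rho_n$. Define
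$$N(f)=\{i\in V: d_{fi}\le\rho_i\},\qquad C_\gamma(S)=\{i\in V: d(i,S)\le\gamma\rho_i\}.$$
If $|C_\gamma(S)|\ge p$, then $\val(S)\le\gamma\alpha$. Every vertex $i$ lies in $N(i)$, and any two vertices $i,j\in N(f)$ satisfy $d_{ij}\le\rho_i+\rho_j$.

\begin{obs}\label{o:ratio}
Let $\alpha<1$ and $\Gamma=(1+\alpha)/(1-\alpha)$. If $i,j\in N(f)$, then $\rho_i\le\Gamma\rho_j$.
\end{obs}
\begin{proof}
The ball of radius $r_j+d_{ij}$ around $i$ contains the ball of radius $r_j$ around $j$, so it has at least $\lceil p/k\rceil$ vertices. Hence $r_i\le r_j+d_{ij}\le r_j+\alpha(r_i+r_j)$. Rearranging gives the claim.
\end{proof}

\subsection{An attempt}

Suppose that every center has a price $\lambda\ge0$ and that each vertex is willing to pay at most $1$ to be served. Algorithm \ref{a:price} lets the vertices pay in order of increasing radius. It has a parameter $\theta$, to be chosen later. For $Y\subseteq V$ we write $a(Y)=\sum_{j\in Y}a_j$.

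\begin{alg}[A procedure for a fixed price]\label{a:price}\ \\
\textbf{Input:} An instance, a guess $\alpha$, a parameter $\theta\in(0,1]$ and a price $\lambda\ge0$.\\
\textbf{Output:} Payments $a_i$, sets $D$ and $Z$, the witnesses, and a family $\mathcal G(\lambda)$.
\begin{description}
\item[Step 1] For $i=1,\dots,n$, let
$$L_i=\max_{f:\,i\in N(f)}a(\{j\in N(f):j<i\}),$$
let $f_i$ attain the maximum, and set $a_i:=\min\{1,\lambda-L_i\}$.
\item[Step 2] Set $D:=\{i:a_i<1\}$. The \emph{witness} of $i\in D$ is $W_i:=\{j\in N(f_i):j\le i\}$, and its center is $f_i$. The set of \emph{secure} vertices is
$$Z:=\{j: j\in W_i\text{ and }\rho_j\ge\theta\rho_i\text{ for some }i\in D\}.$$
\item[Step 3] Scan the witnesses in nondecreasing order of $a(W_i\cap Z)$. Keep a witness if it is disjoint from all those kept before. Let $\mathcal G(\lambda)$ be the family of kept witnesses.
\end{description}
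Ties are broken by index.
\end{alg}

By construction, every witness meets a member of $\mathcal G(\lambda)$. We record two further properties.

\begin{obs}\label{o:dual}
We have $0\le a_i\le1$ for every $i$, $a(N(f))\le\lambda$ for every $f$, and $a(W_i)=\lambda$ for every $i\in D$.
\end{obs}
\begin{proof}
Suppose that the payments made before $i$ total at most $\lambda$ in each set $N(f)$. Then $L_i\le\lambda$, so $a_i\ge0$. Since $a_i\le\lambda-L_i$, the totals are still at most $\lambda$ after $i$ pays. The first two claims follow by induction. If $a_i<1$, then $a(W_i)=L_i+a_i=\lambda$.
\end{proof}

\begin{obs}\label{o:close}
Let $a$ be the payments at price $\lambda$, and let $W'$ be a witness at price $\lambda'$. Then $a(W')\ge\lambda-2^n|\lambda-\lambda'|$.
\end{obs}
\begin{proof}
Let $a'$ be the payments at price $\lambda'$, and put $E_i=|\lambda-\lambda'|+\sum_{j\le i}|a_j-a'_j|$. Step 1 gives $|a_i-a'_i|\le E_{i-1}$. Thus $E_i\le2E_{i-1}$, and $E_n\le2^n|\lambda-\lambda'|$. Since $a'(W')=\lambda'$, we get $a(W')\ge\lambda-E_n$.
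\end{proof}

The next two lemmas are our means of showing that enough vertices are served.

\begin{lem}\label{l:serve}
If a witness $W_i$ meets $N(f)$, then $d_{jf}\le\rho_j+2\rho_i$ for all $j\in W_i$. Consequently, if every witness meets $\bigcup_{f\in S}N(f)$, then
$$D\subseteq C_3(S)\quad\text{and}\quad Z\subseteq C_{1+2/\theta}(S).$$
\end{lem}
\begin{proof}
Take $u\in W_i\cap N(f)$. Since $u\le i$, we have $\rho_u\le\rho_i$. Therefore
$$d_{jf}\le d_{ju}+d_{uf}\le\rho_j+2\rho_u\le\rho_j+2\rho_i.$$
For the inclusion of $D$, take $j=i$. For the inclusion of $Z$, use a witness $W_i\ni j$ with $\rho_i\le\rho_j/\theta$.
\end{proof}

\begin{lem}\label{l:count}
Let $\alpha$ be valid. If $D\subseteq C\subseteq V$ and $a(C)>k\lambda-1$, then $|C|\ge p$.
\end{lem}
\begin{proof}
Put $\Delta=\sum_{i\in D}(1-a_i)$. Since $a_i=1$ outside $D$, every set $Y$ satisfies $|Y|\le a(Y)+\Delta$, with equality if $D\subseteq Y$. Let $S^*$ be an optimal solution and $Y=\bigcup_{f\in S^*}N(f)$. Validity gives $|Y|\ge p$, and Observation \ref{o:dual} gives $a(Y)\le k\lambda$. Hence $p\le k\lambda+\Delta$, and
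$$|C|=a(C)+\Delta>k\lambda-1+\Delta\ge p-1.$$
As $|C|$ is an integer, the lemma follows.
\end{proof}

If $|\mathcal G(\lambda)|=k$ for some price, these lemmas show that the centers of $\mathcal G(\lambda)$ have fairness ratio at most $3\alpha$ for a valid guess. The following configuration shows why one cannot simply adjust the family to have size $k$.

\medskip\noindent
\textbf{Example 1.} Suppose that the witnesses are $T,H_1,\dots,H_s$, where the sets $H_i$ are pairwise disjoint and each of them meets $T$. The only maximal disjoint families are $\{T\}$ and $\{H_1,\dots,H_s\}$. For $1<k<s$, the first collects too little payment and the second has too many centers.

\section{Improved algorithms for the IF$k$CO}

We first overcome this obstacle with one additional center, and then show how to do without it.

\subsection{A basic algorithm}

Fix a price $\lambda$ and its payments $a$. A \emph{block} is a nonempty set $B$, together with a center $f(B)$, such that
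$$B\subseteq N(f(B))\quad\text{and}\quad a(B)\ge\lambda-\frac1{2k}.$$
Every witness is a block. A \emph{packing} $\mathcal M$ is a family of pairwise disjoint blocks. We write $V(\mathcal M)$ for the union of its blocks and $F(\mathcal M)$ for the set of their centers. To \emph{fill $\mathcal M$ outside $X$} means to add witnesses disjoint from $X\cup V(\mathcal M)$, one at a time, until none is left.

The basic algorithm finds two close prices whose families lie on opposite sides of $k$. It then inserts the members of the small family into the large one, making room for one vertex at a time.

\begin{alg}[A basic algorithm]\label{a:basic}\ \\
\textbf{Input:} An instance, a guess $\alpha$ and a parameter $\theta\in(0,1]$.\\
\textbf{Output:} A set of at most $k+1$ centers.
\begin{description}
\item[Step 1] If $|\mathcal G(0)|\le k$, return the centers of $\mathcal G(0)$.
\item[Step 2] Start from $[\lambda^-,\lambda^+]=[0,n]$. Bisect the interval, maintaining $|\mathcal G(\lambda^-)|\ge k>|\mathcal G(\lambda^+)|$, until $\lambda^+-\lambda^-\le2^{-n}/(2k)$. Set $\lambda:=\lambda^+$. From now on, $a$, $D$, $Z$, witnesses and blocks refer to this price. Let $T_1,\dots,T_t$ be the members of $\mathcal G(\lambda)$ in the order in which they were kept.
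\item[Step 3] Set $\mathcal M:=\mathcal G(\lambda^-)$ and $X:=\emptyset$, and fill $\mathcal M$ outside $X$. For $\ell=1,\dots,t$, do the following.
\begin{enumerate}
\item[(i)] Go through the vertices $j\in T_\ell$, taking those of $T_\ell\setminus Z$ first. For each $j$:
\begin{itemize}
\item add $j$ to $X$, and remove from $\mathcal M$ the block containing $j$, if there is one;
\item fill $\mathcal M$ outside $X$;
\item if now $|\mathcal M|=k-1$, go to Step 5.
\end{itemize}
\item[(ii)] Add $T_\ell$ to $\mathcal M$ and reset $X:=\emptyset$.
\end{enumerate}
\item[Step 4] Choose $k$ blocks of $\mathcal M$ that include $T_1,\dots,T_t$, and return their centers.
\item[Step 5] Let $T:=T_\ell$, and let $B$ be the block removed last. Return $F(\mathcal M)\cup\{f(B),f(T)\}$.
\end{description}
\end{alg}

At price $n$ every payment equals $1$, so $\mathcal G(n)=\emptyset$ and the invariant of Step 2 holds initially. Each midpoint can replace one of the two endpoints, so the bisection needs no monotonicity.

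\begin{lem}\label{l:state}
If Algorithm \ref{a:basic} reaches Step 4, then $\mathcal M$ is a packing of at least $k$ blocks that contains $T_1,\dots,T_t$. If it reaches Step 5, then:
\begin{enumerate}
\item[(a)] $|\mathcal M|=k-1$, and $\mathcal M\cup\{B\}$ is a packing of $k$ blocks;
\item[(b)] $X\subseteq T$, $X\cap V(\mathcal M)=\emptyset$, and every witness meets $X\cup V(\mathcal M)$;
\item[(c)] every witness $H$ disjoint from $V(\mathcal M)$ satisfies $a(H\cap Z)\ge a(T\cap Z)$;
\item[(d)] $T\setminus Z\subseteq X$ or $X\cap Z=\emptyset$.
\end{enumerate}
\end{lem}
\begin{proof}
By Observation \ref{o:close}, $\mathcal G(\lambda^-)$ is a packing of at least $k$ blocks. After each filling, $\mathcal M$ is a packing disjoint from $X$, and every witness meets $X\cup V(\mathcal M)$. Step 3(ii) preserves these properties, because $X=T_\ell$ when it starts. Once added in Step 3(ii), the block $T_\ell$ is never removed, since the later members of $\mathcal G(\lambda)$ are disjoint from it. Processing one vertex lowers $|\mathcal M|$ by at most one. This proves the statement about Step 4, and also (b).

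When the size first falls to $k-1$ after a filling, one block has just been removed and none has been added. This proves (a).

For (c), the witness $H$ is disjoint from $T_1,\dots,T_{\ell-1}$, all of which belong to $\mathcal M$. If Algorithm \ref{a:price} had scanned $H$ before $T$, it would have kept $H$. Then $H$ would be one of $T_1,\dots,T_{\ell-1}$, which is impossible. So $H$ is scanned no earlier than $T$, and (c) follows. Finally, (d) follows from the order in Step 3(i).
\end{proof}

\begin{lem}\label{l:basic}
For a valid guess, the output $S$ of Algorithm \ref{a:basic} satisfies $|C_3(S)|\ge p$. It has at most $k$ centers if it is returned in Step 1 or Step 4, and at most $k+1$ otherwise.
\end{lem}
\begin{proof}
The bounds on $|S|$ are immediate. In Step 1 the price is $0$, so $D=V$ and Lemma \ref{l:serve} gives $C_3(S)=V$.

In Step 4, every witness meets one of $T_1,\dots,T_t$. In Step 5, every witness meets $T\cup V(\mathcal M)$. In both cases Lemma \ref{l:serve} gives $D\subseteq C_3(S)$. Moreover, $C_3(S)$ contains $k$ disjoint blocks by Lemma \ref{l:state}, so $a(C_3(S))\ge k\lambda-1/2$. Lemma \ref{l:count} completes the proof.
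\end{proof}

Step 2 makes $O(n)$ calls to Algorithm \ref{a:price}. All prices and payments are dyadic rationals with $O(n)$ bits. Step 3 processes at most $n$ vertices, and each filling is one scan of at most $n$ witnesses. Thus Algorithm \ref{a:basic} runs in polynomial time. Running it with $\theta=1$ for every positive $\alpha\in\mathcal A$ and keeping the best output gives our first result.

\begin{thm}\label{t:basic}
For every {\rm IF}$k${\rm CO} instance, one can find in polynomial time a solution with at most $k+1$ centers, at most $q$ outliers, and fairness ratio at most $3\cdot\OPT$.
\end{thm}

\subsection{A refined algorithm}

The budget is exceeded only in Step 5, where two centers are added to $F(\mathcal M)$. The center $f(B)$ collects the missing payment, and $f(T)$ takes care of the witnesses that $\mathcal M$ misses. We now find one center that does both jobs.

There are two main situations. If $X$ contains all of $T\setminus Z$, then $T$ overlaps the packing only in secure vertices. The secure vertices of any missed witness make up for this overlap, thanks to the scanning order of Algorithm \ref{a:price}. Otherwise, the missed witnesses meet $X$ only in vertices of relatively small radius, and one of these vertices is a suitable center.

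\begin{alg}[A refined algorithm]\label{a:refined}\ \\
\textbf{Input:} An instance.\\
\textbf{Output:} A set of at most $k$ centers.
\begin{description}
\item[Step 1] Record the solution $S_0$ of Lemma \ref{l:han}.
\item[Step 2] For each $\alpha\in\mathcal A\cap[1/2,1)$, run Algorithm \ref{a:basic} with $\theta=\sqrt{2/\Gamma}$, where $\Gamma=(1+\alpha)/(1-\alpha)$. If it returns in its Step 1 or Step 4, record its output. If it reaches its Step 5, let $\mathcal U$ be the family of witnesses disjoint from $V(\mathcal M)$, and record $F(\mathcal M)\cup\{s\}$, where $s$ is chosen as follows.
\begin{description}
\item[Case 1:] $\mathcal U=\emptyset$. Set $s:=f(B)$.
\item[Case 2:] $\mathcal U\ne\emptyset$ and $T\setminus Z\subseteq X$. Set $s:=f(T)$.
\item[Case 3:] Otherwise, let $s$ be the vertex of smallest index in $X\cap\bigcup_{H\in\mathcal U}H$.
\end{description}
\item[Step 3] Return a recorded set of minimum fairness ratio.
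\end{description}
\end{alg}

The vertex in Case 3 exists by Lemma \ref{l:state}(b). Every recorded set has at most $k$ centers. The parameter $\theta$ is used only in the rational comparisons $\Gamma\rho_j^2\ge2\rho_i^2$, so the running time is polynomial.

\begin{lem}\label{l:refined}
Let $\alpha\in\mathcal A\cap[1/2,1)$ be valid, and put $\gamma=1+\sqrt{2\Gamma}$. The set $S$ recorded for $\alpha$ satisfies $\val(S)\le\gamma\alpha$.
\end{lem}
\begin{proof}
Since $\alpha\ge1/2$, we have $\Gamma\ge3$. Hence $\theta<1$ and
\begin{equation}\label{e:gamma}
\gamma=1+\frac2\theta=1+\theta\Gamma\ge\max\{3,\,1+3\theta\}.
\end{equation}
Write $C=C_\gamma(S)$. We must show that $|C|\ge p$. By Lemma \ref{l:basic}, we may assume that Step 5 of Algorithm \ref{a:basic} is reached. The set $C$ contains the $k-1$ blocks of $\mathcal M$. By Lemma \ref{l:count}, it therefore suffices to prove that
\begin{equation}\label{e:goal}
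D\subseteq C\qquad\text{and}\qquad a\big(C\setminus V(\mathcal M)\big)\ge\lambda-\frac1{2k}.
\end{equation}

\emph{Case 1.} Every witness meets $V(\mathcal M)$, so $D\subseteq C$ by Lemma \ref{l:serve}. The block $B$ lies in $C\setminus V(\mathcal M)$ by Lemma \ref{l:state}(a). Thus \eqref{e:goal} holds.

\emph{Case 2.} Every witness meets $T\cup V(\mathcal M)$, and $f(T)\in S$. Lemma \ref{l:serve} and \eqref{e:gamma} give $D\cup Z\subseteq C$. Take any $H\in\mathcal U$. The set $H\cap Z$ lies in $C\setminus V(\mathcal M)$. So does $T\setminus Z$, because it is contained in both $N(f(T))$ and $X$. These two sets are disjoint. By Lemma \ref{l:state}(c),
$$a\big(C\setminus V(\mathcal M)\big)\ge a(T\setminus Z)+a(H\cap Z)\ge a(T\setminus Z)+a(T\cap Z)=\lambda.$$

\emph{Case 3.} Lemma \ref{l:state}(d) gives $X\cap Z=\emptyset$. Let $i\in D$. If $W_i$ meets $V(\mathcal M)$, then $i\in C$ by Lemma \ref{l:serve}. Otherwise $W_i\in\mathcal U$, and there is a vertex $j\in W_i\cap X$. Since $j\notin Z$, we have $\rho_j<\theta\rho_i$. The choice of $s$ gives $\rho_s\le\rho_j$. As $i,j\in N(f_i)$ and $j,s\in N(f(T))$,
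\begin{equation}\label{e:path}
d_{is}\le(\rho_i+\rho_j)+(\rho_j+\rho_s)\le(1+3\theta)\rho_i\le\gamma\rho_i.
\end{equation}
Hence $D\subseteq C$.

Now take a witness $W_h\in\mathcal U$ that contains $s$. Since $s\notin Z$, we have $\rho_s<\theta\rho_h$. For each $j\in W_h$, Observation \ref{o:ratio} gives $\rho_h\le\Gamma\rho_j$, and therefore
$$d_{js}\le\rho_j+\rho_s\le(1+\theta\Gamma)\rho_j=\gamma\rho_j.$$
Thus $W_h\subseteq C\setminus V(\mathcal M)$. Since $a(W_h)=\lambda$, \eqref{e:goal} holds in this case too.
\end{proof}

Let $S$ be the output of Algorithm \ref{a:refined}. If $\OPT\ge0.551$, Lemma \ref{l:han} gives
$$\val(S)\le2<3.63\cdot0.551\le3.63\cdot\OPT.$$
Otherwise $1/2\le\OPT<0.551$, and Lemma \ref{l:refined} with $\alpha=\OPT$ gives
$$\frac{\val(S)}{\OPT}\le1+\sqrt{\frac{2\cdot1.551}{0.449}}<1+\sqrt{6.91}<3.63.$$
We have proved our main result.

\begin{thm}\label{t:main}
Algorithm \ref{a:refined} is a deterministic polynomial-time $3.63$-approximation algorithm for the {\rm IF}$k${\rm CO}. It uses at most $k$ centers and at most $q$ outliers, and its fairness ratio never exceeds $2$.
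\end{thm}

\subsection{An extension to arbitrary radii}

In the priority $k$-supplier with outliers \cite{bccn,cs}, a metric space contains clients and facilities, and each client $i$ has a prescribed radius $r_i>0$. The task is to open a set $S$ of at most $k$ facilities that minimizes the $p$-th smallest ratio $d(i,S)/r_i$. The priority $k$-center with outliers is the case in which the facilities are at the locations of the clients.

Guess $\alpha$ among the ratios $d_{fi}/r_i$. Let $f$ range over the facilities, and let $V$ consist of the clients that lie in some $N(f)$. A guess with $|V|<p$ is invalid and is skipped. Observations \ref{o:dual} and \ref{o:close} and Lemmas \ref{l:serve}--\ref{l:basic} hold with the same proofs, since they use neither the definition of the radii nor the option of opening a client.

Run the procedure in Step 2 of Algorithm \ref{a:refined} for every such guess, now with $\theta=1/\sqrt2$. Put
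$$\gamma=1+2\sqrt2=1+2/\theta=1+4\theta.$$
Cases 1 and 2 and their proofs are unchanged. In Case 3, take $W_h\in\mathcal U$ containing $s$, and open the facility $f_h$ instead of the client $s$. Then $W_h\subseteq N(f_h)$ supplies the payment required in \eqref{e:goal}. For every $W_i\in\mathcal U$ we have $\rho_s<\theta\rho_i$ as before, so \eqref{e:path} gives
$$d_{if_h}\le d_{is}+\rho_s\le(1+4\theta)\rho_i=\gamma\rho_i.$$
Thus \eqref{e:goal} holds again, and the best recorded solution has the following guarantee.

\begin{thm}\label{t:supplier}
The priority $k$-supplier with outliers has a deterministic polynomial-time $(1+2\sqrt2)$-approximation algorithm.
\end{thm}

\section{Hardness}

Bajpai et al.\ \cite{bccn} observe that the priority $k$-center with outliers is NP-hard to approximate below $3$, already with two distinct radii. This does not directly apply to the IF$k$CO, whose radii are dictated by the metric, $k$ and $q$. We construct instances in which the required radii arise from the definition.

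Fix an integer $c\ge0$. Start from an instance of the NP-hard vertex cover problem \cite{k}. Add three vertices adjacent to each other and to all other vertices, which raises the cover number by $3$. Then take $2c+3$ disjoint copies. We obtain a simple graph with $\nu$ vertices, $\mu$ edges and minimum degree at least $3$, and an integer $\kappa\le\nu$. Writing $\tau$ for its cover number, it is NP-hard to distinguish
$$\tau\le\kappa\qquad\text{from}\qquad\tau\ge\kappa+2c+3.$$
Set
$$g=\nu+\mu,\quad w=\nu+2g+2,\quad k=\kappa+1+2g,\quad p=6wk,\quad b=p-w(5\nu+\mu+\kappa+8g).$$
Note that $b=w(5\kappa+6+3\mu-\nu)>0$.

We build a network of \emph{sites}. The weight of a site is the number of IF$k$CO vertices placed there.
\begin{itemize}
\item There are a hub $z$ and $b$ leaves, all of weight $1$. Each leaf is joined to $z$ by a link of length $1$.
\item Each graph vertex $x$ has sites $f_x,u_x,o_x$ of weights $1,w,5w$. The links $f_xu_x$, $u_xo_x$ and $o_xz$ have lengths $1$, $2$ and $1$.
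\item Each graph edge $e=xy$ has a site $v_e$ of weight $w$, joined to $f_x$ and $f_y$ by links of length $2$.
\item There are $g$ separate \emph{squares}. A square is a cycle with four corners of weight $2w$ and sides of length $2$. Two opposite sides are each subdivided by a midpoint of weight $1$.
\end{itemize}
Distances are shortest-path distances truncated at $8$. The hub, the sites $f_x$ and the midpoints are called \emph{light}. Their total weight is $w-1$. Let $n$ be the total weight of all sites, and set $q=n-p=w-1+w(\nu-\kappa)\ge0$. The instance has polynomial size, and $\lceil(n-q)/k\rceil=6w$.

\begin{obs}\label{o:radii}
All radii are positive. The vertices at the sites $v_e$ have radius $4$. The vertices at all other non-light sites have radius $2$.
\end{obs}
\begin{proof}
No site has weight $6w$ or more, so the radii are positive. In each row below, the first count is less than $6w$ and the second is at least $6w$.
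\begin{center}
\begin{tabular}{c|c|c|c}
site & $r$ & weight at distance $<r$ & weight at distance $\le r$\\\hline
$u_x$ & $2$ & $w+1$ & $6w+1$\\
$o_x$ & $2$ & $5w+1$ & $\ge6w+1$\\
leaf & $2$ & $2$ & $\ge5w\nu$\\
corner & $2$ & $2w+1$ & $6w+1$\\
$v_e$ & $4$ & $3w+2$ & $\ge7w+2$
\end{tabular}
\end{center}
The last row uses the fact that every edge shares an endpoint with at least four other edges.
\end{proof}

\begin{lem}\label{l:yes}
If $\tau\le\kappa$, then $\OPT\le1/2$.
\end{lem}
\begin{proof}
Take a vertex cover of size exactly $\kappa$. Open $f_x$ for each $x$ in the cover, the hub, and all $2g$ midpoints. These $k$ centers serve the following sites within half their radius: all leaves, all $o_x$, all $v_e$, all corners, and $\kappa$ of the sites $u_x$. Their total weight is $b+w(5\nu+\mu+8g+\kappa)=p$.
\end{proof}

\begin{lem}\label{l:no}
If $\tau\ge\kappa+2c+3$, then every set $S$ of at most $k+c$ centers has $\val(S)\ge3/2$.
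\end{lem}
\begin{proof}
Call a vertex $i$ \emph{close} if $d(i,S)<3r_i/2$. We show that fewer than $p$ vertices are close.

Let $k_0$ be the number of centers outside the squares. Let $P$ be the set of graph vertices $x$ with a center at $f_x$, $u_x$ or $o_x$. Let $Q$ be the set of edges $e$ with a center at $v_e$. Then $|P|+|Q|\le k_0$.

The only sites at distance less than $3$ from $u_x$ are $f_x$, $u_x$ and $o_x$. So the vertices at $u_x$ are close only if $x\in P$. The only sites at distance less than $6$ from $v_e$ are $f_x,u_x,o_x$ with $x\in e$, and $v_{e'}$ with $e'\cap e\ne\emptyset$. So the vertices at $v_e$ are close only if $e$ meets the set $Y$ formed by $P$ and the endpoints of the edges in $Q$.

At least $\tau-|Y|$ edges miss $Y$, because adding one endpoint of each of them to $Y$ gives a vertex cover. Since $|Y|\le|P|+2|Q|$, the number of close vertices at the sites $u_x$ and $v_e$ is at most
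$$w|P|+w\big(\mu-\tau+|P|+2|Q|\big)\le w(\mu-\tau+2k_0).$$

A square has no close corner if it has no center, and at most three close corners if it has one center. Hence the corners of a square with $j$ centers carry at most $w(4+2j)$ close vertices, for every $j\ge0$.

Even if all light sites, all leaves and all sites $o_x$ are close, the total is at most
\begin{align*}
&(w-1)+b+5w\nu+w\big(\mu-\tau+4g+2(k+c)\big)\\
&\qquad=p+(w-1)+w(\kappa+2c+2-\tau)\le p-1.\qedhere
\end{align*}
\end{proof}

By Lemmas \ref{l:yes} and \ref{l:no}, an algorithm with a factor below $3$ returns a solution of fairness ratio below $3/2$ in the first case, and cannot do so in the second. This gives the lower bound.

\begin{thm}\label{t:hard}
Fix $\varepsilon>0$ and an integer $c\ge0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for the {\rm IF}$k${\rm CO} always finds a solution with at most $k+c$ centers, at most $q$ outliers, and fairness ratio at most $(3-\varepsilon)\cdot\OPT$.
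\end{thm}

\section{Discussions}

We have lowered the polynomial-time approximation factor of the IF$k$CO from $4$ to $3.63$, while keeping both budgets and the absolute bound $2$ on the fairness ratio. If one additional center is allowed, Theorems \ref{t:basic} and \ref{t:hard} show that the best factor is exactly $3$, assuming $\mathrm P\ne\mathrm{NP}$.

With at most $k$ centers, we do not close the gap between $3$ and $3.63$. Our whole loss beyond $3$ comes from replacing the two centers in Step 5 of Algorithm \ref{a:basic} by one. Whether this loss can be avoided in polynomial time remains open, both for the IF$k$CO and for arbitrary radii.

\end{document}
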